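# Complete path dependence of risk-constrained portfolios: a moment-explosion approach to Heston's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-utility maximization under a Value-at-Risk (VaR) constraint in Heston's incomplete market. We assume imperfect correlation, a positive risk premium, Feller's condition, and solvability of the Riccati equation of the unconstrained problem. In the Black–Scholes market, all constrained optima are derivatives on one underlying, the unconstrained optimal wealth. We prove that Heston's market admits no such reduction. If affordable derivatives on some underlying achieve the optimal value for all binding VaR constraints with thresholds below a fixed level, then that underlying determines the entire price path. Likewise, the optimal payoffs under expected-shortfall constraints jointly determine the entire path. The proof identifies the concavified optimum under a weakly binding VaR constraint, to first order, as a quadratic hedge of the Basak–Shapiro payoff. It then recovers the path from these hedges, using moment explosions to single out individual dates.

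## 1. Introduction

This paper determines how much of the market history enters the optimal payoffs of risk-constrained investors in the model of Heston (1993). In the Black–Scholes market, efficient payoffs depend only on the final stock price (Dybvig, 1988; Cox and Leland, 2000). In complete markets, a VaR-constrained investor holds an explicit option on the unconstrained optimal wealth (Basak and Shapiro, 2001). Kraft and Steffensen (2013) obtain this and related representations by dynamic programming. Such results are useful because a single underlying serves every threshold and every confidence level.

Escobar-Anel, Havrylenko and Zagst (2022) seek the same structure in Heston's market, with the unconstrained optimal wealth and the terminal variance as the underlying. Their work raises the question of which underlying is really needed. One might add realized variance, further funds, or many monitoring dates. We show that none of these suffices. Under the standing assumptions of Section 2, an underlying that serves all binding VaR constraints with small thresholds must determine the stock price at every date (Theorem 2.1). The same phenomenon occurs for the convex expected-shortfall constraint (Theorem 2.2).

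Our methodology has two parts. First, we expand the solution of the concavified VaR problem around the unconstrained optimum (Theorem 3.2). The perturbation is singular: divided by the Lagrange multiplier, it approaches a Dirac mass and is unbounded in $L^2$. Second, we show that the first-order terms determine the path (Theorem 3.3). We continue their Mellin transform in the threshold beyond the strip in which moments exist. Every date is the explosion time of some moment, and the growth of the continued transform near that moment reveals the state of the market at that date.

Among related results, Frey and Sin (1999) show that call options typically have only trivial no-arbitrage price bounds under stochastic volatility. Schachermayer, Sîrbu and Taflin (2009) connect mutual fund theorems, and the agreement of all investors on a pricing measure, to the replicability of options on the numéraire portfolio. These results explain why particular underlyings fail, but they do not identify the information that optimal payoffs require. Bichuch and Sturm (2014) study concavification in incomplete markets, and Bernard and Sturm (2022) study cost-efficiency there.

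We use several known ideas. The change of numéraire and measure that turns first-order corrections into orthogonal projections comes from Kramkov and Sîrbu (2006); see also Mostovyi and Sîrbu (2019). Their expansions require smooth utilities, so they do not cover a VaR constraint. Our passage from an energy bound to a sharper $L^1$ bound follows the idea of the Aubin–Nitsche argument in numerical analysis. Moment explosions in Heston's model are studied by Andersen and Piterbarg (2007). Del Baño Rollin, Ferreiro-Castilla and Utzet (2010) locate the singularities of the transform for constant coefficients. For time-dependent coefficients we use the positivity identity familiar from Weyl–Titchmarsh theory.

Section 2 states the problem and the main results. Section 3 derives Theorem 2.1 from its two ingredients. Section 4 gives examples, and Section 5 concludes. Appendix A collects results on the unconstrained problem, and Appendix B contains the remaining proofs.

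## 2. Constrained portfolio optimization problem and main results

Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of independent $\mathbb P$-Brownian motions $W_1,W_2$. All $\sigma$-fields below contain the null sets. The stock and its variance satisfy

$$
\frac{dS_t}{S_t}=(r+\bar\lambda v_t)\,dt+\sqrt{v_t}\,dW_1,\qquad
dv_t=\kappa(\theta-v_t)\,dt+\sigma\sqrt{v_t}\,(\rho\,dW_1+\bar\rho\,dW_2),
$$

where $\bar\rho=\sqrt{1-\rho^2}$. Only the stock and a bank account are traded. The utility function is $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. By discounting and scaling, we take $r=0$ and initial wealth $1$.

**Standing assumptions.** We have $v_0,\bar\lambda,\kappa,\theta,\sigma>0$, $2\kappa\theta>\sigma^2$ and $|\rho|<1$. Moreover, the equation

$$
-b'=\frac{\gamma}{2(1-\gamma)}(\bar\lambda+\sigma\rho b)^2-\kappa b+\frac{\sigma^2}{2}b^2,\qquad b(T)=0, \tag{2.1}
$$

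has a solution on $[0,T]$.

The last assumption always holds for $\gamma<0$. It also holds under the parameter condition of Kraft (2005) used by Escobar-Anel et al. (2022). The optimal unconstrained proportion $\pi$ and wealth $Y$ are given by

$$
\pi(t)=\frac{\bar\lambda+\sigma\rho b(t)}{1-\gamma},\qquad \frac{dY_t}{Y_t}=\pi(t)\frac{dS_t}{S_t},\qquad Y_0=1 .
$$

Let $\mathcal C$ be the set of affordable payoffs. These are the $\mathcal F_T$-measurable $X\ge0$ dominated by the terminal value of a nonnegative self-financing wealth process starting at $1$.

We identify an underlying with the $\sigma$-field $\mathcal G\subset\mathcal F_T$ that it generates. An investor restricted to derivatives on this underlying has the value

$$
\mathcal V^{\mathcal G}(K,\varepsilon)=\sup\big\{\mathbb E^{\mathbb P}U(X):\ X\in\mathcal C\text{ is }\mathcal G\text{-measurable},\ \mathbb P(X<K)\le\varepsilon\big\}.
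$$

The value of the usual VaR problem is $\mathcal V=\mathcal V^{\mathcal F_T}$. The constraint is binding if $\varepsilon<\mathbb P(Y_T<K)$.

**Theorem 2.1 (Complete path dependence under VaR constraints).** *Under the standing assumptions, let $K_0>0$ and $\mathcal G\subset\mathcal F_T$. Suppose that*

$$
\mathcal V^{\mathcal G}(K,\varepsilon)=\mathcal V(K,\varepsilon)\qquad\text{for all }0<K\le K_0\text{ and }0<\varepsilon<\mathbb P(Y_T<K).
$$

*Then $\mathcal G=\mathcal F_T$.*

*Proof.* See Section 3. ∎

**Remarks to Theorem 2.1**

1. The conclusion means that the whole path $(S_t,v_t)_{t\le T}$ is a measurable function of the underlying. No regularity or dimension is imposed on the underlying or on the payoff functions.
2. The level $K_0$ may be arbitrarily small. It is therefore enough to consider constraints that the bank account satisfies and whose confidence level exceeds, say, $99\%$.
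3. If $\sigma=0$ or $|\rho|=1$, the market is complete in the filtration of the stock. This is the setting of Basak and Shapiro (2001).
4. The theorem concerns an underlying common to a family of constraints. Some such requirement is necessary, since any single payoff is a derivative on itself.
5. The proof uses weakly binding constraints and does not estimate the size of the utility loss. We neither assume nor prove that the supremum in the VaR problem is attained.

For expected shortfall, the result can be stated directly in terms of optimal payoffs.

**Theorem 2.2 (Complete path dependence under expected-shortfall constraints).** *Under the standing assumptions, let $0<K_0\le1$. For $0<K\le K_0$ and $\varepsilon>0$, there is a unique maximizer $X^{K,\varepsilon}$ of $\mathbb E^{\mathbb P}U(X)$ over $X\in\mathcal C$ subject to $\mathbb E^{\mathbb P}(K-X)^+\le\varepsilon$. These maximizers jointly generate $\mathcal F_T$.*

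*Proof.* See Appendix B. ∎

## 3. Detailed derivation of Theorem 2.1

We parametrize the Lagrange multiplier by $\delta>0$. Put

$$
c=e^{-\delta},\qquad \mu=U(c)+U'(c)(1-c)-U(1)>0 ,
$$

so that $\mu\sim(1-\gamma)\delta^2/2$ as $\delta\to0$. Let $U_{K,\delta}$ be the concave envelope of $U(x)-\mu K^\gamma 1_{\{x<K\}}$. It equals $U-\mu K^\gamma$ below $cK$, is affine with slope $U'(cK)$ on $[cK,K]$, and equals $U$ above $K$. The concavified problem is

$$
\mathcal W(K,\delta)=\sup_{X\in\mathcal C}\mathbb E^{\mathbb P}U_{K,\delta}(X). \tag{PR}
$$

Write $L_c(x)=\min\{1,(K-x)^+/(K-cK)\}$.

**Lemma 3.1 (Link to the VaR problem).** *Problem (PR) has a solution $\hat X$. The number $\varepsilon=\mathbb E^{\mathbb P}L_c(\hat X)$ satisfies $\varepsilon<\mathbb P(Y_T<K)$ and*

$$
\mathcal V(K,\varepsilon)=\mathcal W(K,\delta)+\mu K^\gamma\varepsilon .
$$

*If $\mathcal V^{\mathcal G}(K,\varepsilon)=\mathcal V(K,\varepsilon)$, then (PR) has a $\mathcal G$-measurable solution.*

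*Proof.* See Appendix B. ∎

Define the probability measure $\mathbb M$ by $d\mathbb M/d\mathbb P=Y_T^\gamma/\mathbb E^{\mathbb P}Y_T^\gamma$. **From now on, $\mathbb E$, $L^p$ and $\|\cdot\|_p$ refer to $\mathbb M$.** By Lemma A.1, trading gains in units of $Y$ are the stochastic integrals against the $\mathbb M$-Brownian motion

$$
Z_1=W_1-\int(\pi-\bar\lambda)\sqrt v\,dt .
$$

Let $\mathcal H\subset L^2$ consist of the integrals $\int_0^T H\,dZ_1$ with $\mathbb E\int_0^TH^2dt<\infty$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Thus $\Pi F$ is the gain of the quadratic hedge of $F$.

The Basak–Shapiro payoff raises $Y_T$ to $K$ when $cK<Y_T\le K$. It equals $Y_T(1+\beta_{K,\delta})$, where

$$
\beta_{K,\delta}=(K/Y_T-1)\,1_{\{cK<Y_T\le K\}} .
$$

**Theorem 3.2 (First-order solution).** *Under the standing assumptions, there are $C,\delta_0>0$ such that, for all $K>0$ and $\delta\le\delta_0$, every solution $X$ of (PR) satisfies*

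$$
\big\|X/Y_T-1-\Pi\beta_{K,\delta}\big\|_1\le C\delta^{2+1/600},\qquad \|X/Y_T-1\|_1\le C\delta^{3/2}.
$$

*Proof.* See Appendix B. ∎

We have not optimized the exponent. What matters is that the first error is $o(\mu)$, uniformly in $K$.

**Theorem 3.3 (Quadratic hedges determine the path).** *Under the standing assumptions, for every $K_0>0$ the random variables $\Pi g(Y_T)$, $g\in C_c((0,K_0))$, generate $\mathcal F_T$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.1.* Fix $g\in C_c((0,K_0))$, with support in $[K_1,K_0]$ for some $K_1>0$. For $K\in[K_1,K_0]$, let $\hat X$ and $\varepsilon$ be as in Lemma 3.1.

If $\varepsilon=0$, then $\hat X\ge K$. Theorem 3.2 then gives $\mathbb M(Y_T\le K_1/2)\le C\delta^{3/2}$. Since $Y_T$ has full support, this is impossible for small $\delta$. Hence, for all small $\delta$ and all $K\in[K_1,K_0]$, the hypothesis applies and (PR) has a $\mathcal G$-measurable solution.

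These solutions converge to $Y_T$ in probability as $\delta\to0$, so $Y_T$ is $\mathcal G$-measurable. Theorem 3.2 now yields

$$
\big\|\Pi\beta_{K,\delta}-\mathbb E[\Pi\beta_{K,\delta}\mid\mathcal G]\big\|_1\le2C\delta^{2+1/600},\qquad K\in[K_1,K_0]. \tag{3.1}
$$

The map $K\mapsto\beta_{K,\delta}$ is continuous in $L^2$, and

$$
\frac2{\delta^2}\int g(K)\beta_{K,\delta}\frac{dK}K=\frac2{\delta^2}\int_0^\delta g(Y_Te^x)(e^x-1)\,dx\longrightarrow g(Y_T)
$$

uniformly as $\delta\to0$. The integral commutes with $\Pi$ and with conditional expectation. Therefore (3.1) shows that $\Pi g(Y_T)$ is $\mathcal G$-measurable. Theorem 3.3 gives $\mathcal G=\mathcal F_T$. ∎

## 4. Examples of insufficient underlyings

**Corollary 4.1.** *Under the standing assumptions, let $\mathcal G$ be generated by the whole variance path together with one of the following:*

1. *finitely many integrals $\int_0^T\phi_i\,dS/S$, where the $\phi_i$ are bounded and progressively measurable in the filtration of $v$;*
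2. *all prices $S_t$ with $t$ outside a nonempty open subinterval of $[0,T]$.*

*Then there are binding constraints with arbitrarily small $K>0$ and $\varepsilon>0$ for which $\mathcal V^{\mathcal G}(K,\varepsilon)<\mathcal V(K,\varepsilon)$.*

*Proof.* Given the variance path, $\log S$ is a Gaussian process with independent nondegenerate increments. In case 1, conditioning on $n$ jointly Gaussian variables lowers the rank of the covariance matrix of $n+1$ disjoint increments by at most $n$. In case 2, a nondegenerate Gaussian bridge remains. In both cases $\mathcal G\ne\mathcal F_T$, and Theorem 2.1 applies for every $K_0$. ∎

**Remarks to Corollary 4.1**

1. Case 1 covers realized variance, finitely many monitoring dates, and the unconstrained optimal wealths for finitely many risk aversions.
2. In particular, the representation $X=D(Y_T,v_T)$ proposed by Escobar-Anel et al. (2022) cannot be optimal for all binding constraints. For a fixed claim, the difficulty is visible in its pricing equation. If the price satisfies $D_v\equiv0$, then $D_t+\frac12v\pi^2y^2D_{yy}=0$ for all $v>0$, so $D$ is affine in $y$. Our result does not assess the numerical quality of their rolled-over strategy.

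## 5. Conclusion

Under our standing assumptions, only an underlying that determines the whole price path can serve all VaR-constrained, or all shortfall-constrained, power investors in Heston's market. The complete-market option nevertheless keeps a role. For weakly binding VaR constraints, its quadratic hedge gives the concavified optimum to first order. The recovery of the path relies on the affine structure of the model, and we leave open whether it extends to general stochastic-volatility models.

## Appendix A. Results on the unconstrained problem

Put

$$
Z_2=W_2-\int\sigma\bar\rho\, b\sqrt v\,dt,\qquad Z=\rho Z_1+\bar\rho Z_2,\qquad Z^\perp=\bar\rho Z_1-\rho Z_2,
$$

and $k(t)=\kappa-\sigma\rho(\pi(t)-\bar\lambda)-\sigma^2\bar\rho^2b(t)$. Let $\mathcal D$ be the set of nonnegative random variables dominated by the terminal value of a nonnegative process $1+\int H\,dZ_1$.

**Lemma A.1.** *The measure $\mathbb M$ is well defined. Under it, $Z_1,Z_2$ are independent Brownian motions, and*

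$$
d\log Y=\tfrac12\pi^2v\,dt+\pi\sqrt v\,dZ_1,\qquad dv=(\kappa\theta-kv)\,dt+\sigma\sqrt v\,dZ. \tag{A.1}
$$

*Moreover, $\mathcal C=\{Y_TD:D\in\mathcal D\}$, the payoff $Y_T$ maximizes $\mathbb E^{\mathbb P}U$ over $\mathcal C$, and $\pi$ has at most one zero.*

*Proof.* By (2.1) and Itô's formula, $N_t=Y_t^\gamma\exp\big(\kappa\theta\int_t^Tb+b(t)v_t\big)$ satisfies

$$
dN/N=(\pi-\bar\lambda)\sqrt v\,dW_1+\sigma\bar\rho\, b\sqrt v\,dW_2 .
$$

Stop $N$ when $v$ reaches $n$, and use the stopped process as a density. Until that time, $v$ has drift $\kappa\theta-kv$ under the new measure. By Gronwall's lemma, the new probability of reaching $n$ is $O(1/n)$. Hence $N$ is a martingale, and Girsanov's theorem gives (A.1).

If $dX=H\,dS/S$, then $d(X/Y)=Y^{-1}(H-\pi X)\sqrt v\,dZ_1$. Since $v>0$, this identifies $\mathcal C$. Every $D\in\mathcal D$ has $\mathbb ED\le1$, so Jensen's inequality gives

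$$
\mathbb E^{\mathbb P}U(Y_TD)=N_0\,\mathbb EU(D)\le N_0U(1)=\mathbb E^{\mathbb P}U(Y_T).
$$

Finally, $b$ solves an autonomous scalar equation with $b'(T)\neq0$, so it is strictly monotone. As $\pi(T)>0$, the function $\pi$ has at most one zero. ∎

By martingale representation, $\mathcal H^\perp$ consists of constants plus integrals against $Z_2$. For $F\in L^1$, we write $F_t=\mathbb E[F\mid\mathcal F_t]$. The Burkholder–Davis–Gundy (BDG) and Doob inequalities give

$$
\big\|\sup_t|(\Pi F)_t|\big\|_p\le C_p\|F\|_p,\qquad 2\le p<\infty. \tag{A.2}
$$

**Lemma A.2.** *The law of $Y_T$ has a positive density on $(0,\infty)$. Let $\Sigma_{s,t}=\int_s^t\pi^2v\,du$. For all sufficiently small $\tau>0$, with $s=T-\tau$, all intervals $I,J$ and all $p\ge2$,*

$$
\mathbb E\,v_s^{-1}+\mathbb E\,\Sigma_{0,s}^{-1}\le C,\qquad \mathbb M(\log Y_s\in I)+\mathbb M(\log Y_T\in I)\le C|I|,
$$

$$
\mathbb M(\log Y_s\in I,\ \log Y_T\in J)\le \frac{C|I||J|}{\sqrt\tau},\qquad \Big\|\sup_{s\le t\le T}\big(|\log (Y_t/Y_s)|+|v_t-v_s|\big)\Big\|_p\le C_p\sqrt\tau .
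$$

*Proof.* The equation for $v$ in (A.1) has a unique strong solution, so $v$ is adapted to $Z$. Its supremum has all moments, and the last estimate follows from BDG.

The process $e^{\int_0^tk}v_t$ is a deterministic time change of a squared Bessel process of dimension $n=4\kappa\theta/\sigma^2>2$. At time $u$, such a process stochastically dominates $u\chi^2_n$. Hence $\mathbb Ev_t^{-1}$ is bounded on $[T/2,T]$. Since $\pi$ is bounded away from zero near $T$, Jensen's inequality gives $\mathbb E\Sigma_{0,s}^{-1}\le C$ and $\mathbb E\Sigma_{s,T}^{-1}\le C/\tau$.

Given $Z$, the variables $\log Y_s$ and $\log(Y_T/Y_s)$ are independent Gaussians with variances $\bar\rho^2\Sigma_{0,s}$ and $\bar\rho^2\Sigma_{s,T}$. This and the Cauchy–Schwarz inequality give the remaining claims. ∎

For $z\in\mathbb C$, let $f(\cdot,z)$ solve the linear equation

$$
f_{tt}+(\sigma\rho\pi z-k)f_t+\tfrac14\sigma^2\pi^2(z^2+z)f=0,\qquad f(T,z)=1,\quad f_t(T,z)=0. \tag{A.3}
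$$

The function $f$ is smooth in $t$, entire in $z$, and real for real $z$. Its zeros in $t$ are simple.

**Lemma A.3.**

1. *If $\operatorname{Im}z>0$, then $f(t,z)\ne0$ on $[0,T]$. If $z_0$ is real and $f(t_0,z_0)=0$, then $f_z(t_0,z_0)\ne0$.*
2. *For each $s\in[0,T)$ there is $s'\in(s,T)$ with the following property. Every $t_0\in(s,s')$ is the only zero in $[s,T]$ of $f(\cdot,z_0)$ for some $z_0<0$.*
3. *For $\operatorname{Im}z>0$, put $B=2f_t/(\sigma^2f)$, $A=\kappa\theta\int_t^TB\,du$ and $M^z_t=Y_t^ze^{A+Bv_t}$. Then $M^z_T=Y_T^z$ and*
$$
dM^z=M^z\sqrt v\,(z\pi\,dZ_1+\sigma B\,dZ). \tag{A.4}
$$
*If also $-\frac12<\operatorname{Re}z<0$, then $M^z$ is a square-integrable martingale.*

*Proof.* 1. Since $f(\cdot,0)=1$, we may assume $z\ne0$. Put $w=f_t/z$ and $J=\operatorname{Im}(w\bar f)$. Equation (A.3) gives

$$
J_t=(k-\sigma\rho\pi\operatorname{Re}z)J-(\operatorname{Im}z)E,\qquad E=\big|w+\tfrac12\sigma\rho\pi f\big|^2+\tfrac14\sigma^2\bar\rho^2\pi^2|f|^2 .
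$$

As $J(T)=0$,

$$
J(t)=\operatorname{Im}z\int_t^TE(u)\exp\Big(-\int_t^u(k-\sigma\rho\pi\operatorname{Re}z)\Big)du .
$$

The integral is positive for $t<T$, because $E\ge0$ and $E(T)>0$. Thus $f\neq0$ when $\operatorname{Im}z>0$. At a real zero, the bound $|J|\le|w||f|$ gives $|f(t_0,z_0+i\eta)|\ge C^{-1}\eta$ for small $\eta>0$. Hence $f_z(t_0,z_0)\ne0$.

2. The Liouville substitution turns (A.3) into $y''+Q_zy=0$, with $Q_z=\frac14\sigma^2\bar\rho^2\pi^2z^2+O(1+|z|)$. By Sturm comparison near $T$, the function $f(\cdot,z)$ vanishes somewhere in $[s,T]$ when $z$ is sufficiently negative.

Let $z_1<0$ be the largest negative $z$ with such a zero. A zero in $(s,T)$ is simple and would persist for nearby $z>z_1$. Hence $s$ is the only zero of $f(\cdot,z_1)$ in $[s,T]$. By part 1 and the implicit function theorem, every $t_0>s$ close to $s$ is a zero of $f(\cdot,z_0)$ for some real $z_0$ close to $z_1$. For such $z_0$, the function is strictly monotone on a fixed neighborhood of $s$ and nonzero on the rest of $[s,T]$.

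3. The function $B$ solves

$$
-B_t=\tfrac12\pi^2(z^2+z)+(\sigma\rho\pi z-k)B+\tfrac12\sigma^2B^2,\qquad B(T)=0,
$$

so Itô's formula gives (A.4). Write $z=p+i\omega$ and $B=x+iy$. We have $\pi^2\omega^2+2\sigma\rho\pi\omega y+\sigma^2y^2\ge0$. For $-\frac12<p<0$, it follows that

$$
-x_t\le\big(\sigma\rho\pi p-k+\tfrac12\sigma^2x\big)x .
$$

Hence $x\le0$ and $|M^z_t|\le Y_t^p$. The process $1/Y$ is a positive local martingale, so $\mathbb M(\sup_t1/Y_t>u)\le1/u$. Thus $\sup_tY_t^{2p}$ is integrable. ∎

## Appendix B. Proofs of main results

### Proof of Lemma 3.1

We use two standard facts. The set $\mathcal D$, and hence $\mathcal C$, is convex and closed in probability (Kramkov and Schachermayer, 1999, Proposition 3.1, applied to the asset $Z_1$). Every sequence of nonnegative random variables has forward convex combinations that converge almost surely in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1).

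Since $\mathcal D$ is bounded in $L^1$ and $\gamma<1$, the variables $U(D)^+$, $D\in\mathcal D$, are uniformly integrable. By concavity and Fatou's lemma, any maximizing sequence for (PR) therefore has convex combinations converging to a solution. If the sequence is $\mathcal G$-measurable, so is the solution.

Every $X\in\mathcal C$ with $\mathbb P(X<K)\le\varepsilon$ satisfies

$$
\mathbb E^{\mathbb P}U(X)-\mu K^\gamma\varepsilon\le\mathbb E^{\mathbb P}U_{K,\delta}(X)\le\mathcal W. \tag{B.1}
$$

Let $U^c=U_{K,\delta}+\mu K^\gamma L_c$. This is $U$ with its graph over $[cK,K]$ replaced by the chord. We claim that

$$
\mathcal V(K,\varepsilon)\ge\mathbb E^{\mathbb P}U^c(\hat X)=\mathcal W+\mu K^\gamma\varepsilon .
$$

If $\mathbb P(cK<\hat X<K)=0$, then $\hat X$ is feasible and the claim is clear. Otherwise, $\mathbb E^{\mathbb P}L_{c'}(\hat X)<\varepsilon$ for every $c'\in(0,c)$. By strict monotonicity of $U_{K,\delta}$, the payoff $\hat X$ is the terminal value of a wealth process $X$. We modify this process at a time $s<T$. If $X_s\le c'K$, we continue as before. If $X_s\ge K$, we stop trading.

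In the remaining case, we use a digital bet as in Browne (1999). Put $p=1-L_{c'}(X_s)$ and $\hat W=W_1+\int\bar\lambda\sqrt v\,dt$, and let $\mathcal N$ be the standard normal distribution function. The process

$$
c'K+(K-c'K)\,\mathcal N\Big(\frac{\hat W_t-\hat W_s+\sqrt{T-s}\,\mathcal N^{-1}(p)}{\sqrt{T-t}}\Big)
$$

starts at $X_s$ and is self-financing by Itô's formula. It ends in $\{c'K,K\}$. Since $\bar\lambda>0$, it ends at $K$ with conditional probability at least $p$.

The modified payoff has shortfall probability at most $\mathbb E^{\mathbb P}L_{c'}(X_s)$, which is below $\varepsilon$ for $s$ near $T$. Its expected utility is at least

$$
\mathbb E^{\mathbb P}\big[U(\hat X)1_{\{X_s\le c'K\}}+U^{c'}(X_s)1_{\{X_s>c'K\}}\big].
$$

The integrand tends to $U^{c'}(\hat X)$ as $s\to T$ and is bounded below by $\min\{U(\hat X),U(c'K)\}$. Fatou's lemma, followed by $c'\uparrow c$, proves the claim.

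By (B.1), every maximizing sequence for $\mathcal V(K,\varepsilon)$ is now maximizing for (PR). This proves the assertion about $\mathcal G$. Finally, $Y_T$ charges $(cK,K)$, so

$$
\mathbb E^{\mathbb P}U(Y_T)-\mu K^\gamma\varepsilon\ \ge\ \mathcal W\ \ge\ \mathbb E^{\mathbb P}U_{K,\delta}(Y_T)\ >\ \mathbb E^{\mathbb P}U(Y_T)-\mu K^\gamma\,\mathbb P(Y_T<K).
$$

Thus $\varepsilon<\mathbb P(Y_T<K)$. ∎

### Proof of Theorem 3.2

Throughout, $\delta$ is small and $a=1/300$. The constants in $\lesssim$ and $\asymp$ do not depend on $K$, $\delta$ or the solution. An event is *negligible* if its probability is $O(\delta^p)$ for every $p$. Put

$$
q=K/Y_T,\qquad \xi=\log q,\qquad \beta=\beta_{K,\delta},\qquad D_0=1+\beta,\qquad \mathcal S=\{|\xi|\le2\delta\}.
$$

Then $\beta=\beta_\delta(\xi)$, where $\beta_\delta(x)=(e^x-1)1_{[0,\delta)}(x)$. Also, $\mathbb M(\mathcal S)\lesssim\delta$ by Lemma A.2.

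**Step 1. Pointwise estimates.** Define

$$
\Phi(d)=Y_T^{-\gamma}U_{K,\delta}(Y_Td),\qquad \Lambda(d)=\Phi(D_0)-D_0-\Phi(d)+d,
$$

$$
\psi(d)=U(1)-1-U(d)+d,\qquad \varphi(x)=\min\{x^2,|x|\}.
$$

We have $\psi(d)\gtrsim\varphi(d-1)$. The function $\Lambda$ is convex. For $d\ne q$, its derivative is $\Lambda'(d)=\psi'(\tilde d)$, where $\tilde d=cq$ if $d\in(cq,q)$ and $\tilde d=d$ otherwise. This derivative changes sign at $D_0$, so $\Lambda\ge0$. All one-sided derivatives have the form

$$
\Lambda'=\psi'-j,\qquad 0\le j(d)\lesssim\delta\,d^{\gamma-1}1_{\{cq\le d\le q\}} . \tag{B.2}
$$

For $0<\nu\le1$, we claim that

$$
\psi(d)\lesssim\Lambda(d)+\delta^21_{\mathcal S}, \tag{B.3}
$$

$$
\Lambda(d)\lesssim(d-D_0)^2+\delta|d-D_0|1_{\mathcal S}\qquad\text{if }|d-1|\le\tfrac12, \tag{B.4}
$$

$$
\Lambda(d)\gtrsim\nu\,\varphi(d-D_0)\qquad\text{if }|\xi-\delta|\ge\nu\delta. \tag{B.5}
$$

Outside $\mathcal S$ we have $D_0=1$. There, $\log\tilde d$ and $\log d$ differ by at most $\delta$, have the same sign, and are within a factor two of each other. Hence $\Lambda\asymp\psi$ outside $\mathcal S$, and all three bounds follow.

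On $\mathcal S$, the function $j$ is $O(\delta)$ and is supported on an interval of length $O(\delta)$. Thus $|\Lambda-\psi|\lesssim\delta^2$. Also, $|\Lambda'(d)|\lesssim|d-D_0|+\delta$ for $|d-1|\le\frac12$. This gives (B.3) and (B.4).

For (B.5) on $\mathcal S$, it suffices to check $|\tilde d-1|\gtrsim\nu|d-D_0|$ and integrate. There are three cases.

- If $\xi<0$, then $D_0=1$ and $|\tilde d-1|\ge|d-1|$.
- If $0\le\xi\le(1-\nu)\delta$, then $D_0=q$, and the bound is clear for $d>q$. For $d<q$, we have $1-\tilde d\gtrsim\nu\delta$ and $q-d\le2\delta+1-\tilde d$.
- If $\xi\ge(1+\nu)\delta$, then $D_0=1$. For $d\in(cq,q)$, we have $\tilde d-1\ge\nu\delta$ and $d-\tilde d\lesssim\delta$. Elsewhere, $\tilde d=d$.

**Step 2. The payoff $\beta$ is nearly replicable.** We show that

$$
\|\beta-\Pi\beta\|_2\lesssim\delta^{3/2+15a}. \tag{B.6}
$$

Let $\tau=\delta^{3/2}$ and $s=T-\tau$. Put

$$
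\tilde\xi=\log (K/Y_s)-\pi(T)\sqrt{v_s}\,\big(Z_1(T)-Z_1(s)\big),\qquad\tilde\beta=\beta_\delta(\tilde\xi).
$$

Since $|\sqrt{v_t}-\sqrt{v_s}|\le|v_t-v_s|^{1/2}$, Lemma A.2 and BDG give $\|\xi-\tilde\xi\|_p\le C_p\tau^{3/4}=C_p\delta^{9/8}$. Outside a negligible event, therefore, $|\xi-\tilde\xi|\le\delta^{11/10}$ and

$$
|\beta-\tilde\beta|\lesssim\delta^{11/10}1_{\mathcal S}+\delta1_{\{|\xi-\delta|\le\delta^{11/10}\}} .
$$

Hence $\|\beta-\tilde\beta\|_2^2\lesssim\delta^{31/10}$.

Given $\mathcal F_s$, the variable $\tilde\beta$ is a bounded function of an increment of $Z_1$, so $\tilde\beta-\tilde\beta_s\in\mathcal H$. Moreover, $\tilde\beta_s$ is the value at $\log(K/Y_s)$ of the convolution of $\beta_\delta$ with a Gaussian density of variance $\pi(T)^2v_s\tau$. By Young's inequality, the square of this convolution has Lebesgue integral $\lesssim\delta^4(v_s\tau)^{-1/2}$. Conditioning on $Z$ gives

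$$
\|\tilde\beta_s\|_2^2\lesssim\delta^4\tau^{-1/2}\,\mathbb E\big[(\Sigma_{0,s}v_s)^{-1/2}\big]\lesssim\delta^{13/4}.
$$

The squared distance from $\beta$ to $\mathcal H$ is thus $\lesssim\delta^{31/10}$, which is (B.6).

**Step 3. Energy bound.** Let $X$ solve (PR). Then $D=X/Y_T$ minimizes

$$
\mathcal E(D)=\mathbb E\Lambda(D)+(1-\mathbb ED)
$$

over $\mathcal D$, and both terms are nonnegative.

Stop $(\Pi\beta)_t$ when its absolute value reaches $\frac12$, and let $\tilde D$ be one plus the stopped value. Since $|\beta|\le2\delta$, stopping before $T$ is negligible by (A.2). Thus $\tilde D\in\mathcal D$, $\mathbb E\tilde D=1$ and $\|\tilde D-D_0\|_2\lesssim\delta^{3/2+15a}$. By (B.4), Cauchy–Schwarz and (B.3),

$$
\mathcal E(D)\le\mathcal E(\tilde D)\lesssim\delta^{3+15a},\qquad\mathbb E\psi(D)\lesssim\delta^3. \tag{B.7}
$$

For any random variable $F$ and event $\Gamma$,

$$
\mathbb E[|F|;\Gamma]\le\big(\mathbb M(\Gamma)\,\mathbb E[\varphi(F);\Gamma]\big)^{1/2}+\mathbb E[\varphi(F);\Gamma]. \tag{B.8}
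$$

In particular, $\|D-1\|_1\lesssim\delta^{3/2}$, which is the second assertion of the theorem.

**Step 4. First-order conditions.** Let $h'\in\mathcal H^\perp$ have mean zero and $|h'|\le1$. Multiplying a nonnegative process $1+\int H\,dZ_1$ by $1\pm h'_t$ gives a nonnegative local martingale. Hence $\mathbb E[D(1\pm h')]\le1$. After scaling and adding constants, we obtain

$$
|\mathbb E[(D-1)h']|\le3(1-\mathbb ED)\|h'\|_\infty\qquad\text{for all bounded }h'\in\mathcal H^\perp. \tag{B.9}
$$

Next let $h\in\mathcal H$ with $|h|\le\frac12$, so that $1+h\in\mathcal D$. Differentiate $\mathcal E$ at $D$ along the segment towards $1+h$. The difference quotients of $\Lambda$ are monotone and bounded above by the integrable variable $\Lambda(1+h)-\Lambda(D)$. Optimality and $\mathbb ED\le1$ give

$$
0\le\mathbb E\big[(\psi'(D)-j)(1+h-D)\big],
$$

where $j$ corresponds to the relevant one-sided derivative.

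For $|d-1|\le\frac14$, we have $\psi'(d)=(1-\gamma)(d-1)+O(\psi(d))$. For $|d-1|>\frac14$, we have $\psi(d)\gtrsim1+d$. In this second region, $(\psi'(d)-j)(1+h-d)$ is at most $Cd$ if $d\ge\frac12$ and is nonpositive if $d<\frac12$. Therefore

$$
(1-\gamma)\,\mathbb E[(D-1)h]\ge\mathbb E\big[j\,(1+h-D);\,|D-1|\le\tfrac14\big]-C\,\mathbb E\psi(D). \tag{B.10}
$$

This derivation used only the bound $0\le j(d)\le d^{\gamma-1}$ on $j$.

On $\{cq\le D\le q\}\setminus\mathcal S$, we have $\Lambda(D)\asymp\psi(D)\gtrsim\delta^2$. By (B.7), this event has probability $\lesssim\delta^{1+15a}$. On $\{cq\le D\le q\}\cap\mathcal S$, we have $|D-1|\lesssim\delta$. Inserting (B.2) into (B.10), using both signs of $h$ and rescaling, we obtain

$$
|\mathbb E[(D-1)h]|\lesssim\delta^{2+15a}\|h\|_\infty+\delta\,\mathbb E[|h|;\mathcal S]\qquad\text{for all bounded }h\in\mathcal H. \tag{B.11}
$$

**Step 5. Removing the contribution of the kink.** The last term in (B.11) can be of order $\delta^2$, which is too large. We therefore modify $h$ shortly before maturity so that it becomes small on $\mathcal S$.

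Let $h\in\mathcal H$ with $|h|\le1$. Now put $s=T-\delta^{2-4a}$ and $n_t=K/Y_t-1$. The increments of $n$ are integrals against $Z_1$. Define

$$
\Gamma=\{\delta^{1-a}\le|n_s|\le\delta^{1-3a}\},\qquad \vartheta=\inf\{t\ge s:|n_t|\ge2\delta^{1-3a}\}\wedge T,
$$

$$
\hat h=h\,1_{\Gamma^c}+h_s\,\frac{n_\vartheta}{n_s}\,1_\Gamma .
$$

Then $\hat h\in\mathcal H$ and $|\hat h|\le2\delta^{-2a}$.

By Lemma A.2, the event $\sup_{t\ge s}|\log(Y_t/Y_s)|\ge\delta^{1-3a}/4$ is negligible. On the rest of $\mathcal S$, we have $|n_t|<\delta^{1-3a}$ throughout $[s,T]$, and one of two cases occurs.

- We have $|n_s|<\delta^{1-a}$ and $|\hat h|\le1$. By the two-time estimate in Lemma A.2, this part of $\mathcal S$ has probability $\lesssim\delta^{1+a}$.
- The event $\Gamma$ occurs, $\vartheta=T$, and $|\hat h|\lesssim\delta^a$.

Hence $\mathbb E[|\hat h|;\mathcal S]\lesssim\delta^{1+a}$. By (B.11) and $|\beta|\le2\delta1_{\mathcal S}$,

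$$
|\mathbb E[(D-D_0)\hat h]|\lesssim\delta^{2+a}.
$$

It remains to treat $h-\hat h$, which is bounded by $3\delta^{-2a}1_\Gamma$. Take $\nu=\delta^{6a}$ and apply (B.8) with $F=D-D_0$ on two events.

- The event $\Gamma\cap\{|\xi-\delta|\ge\nu\delta\}$ has probability $\lesssim\delta^{1-3a}$. By (B.5) and (B.7), the integral of $\varphi(F)$ over it is $\lesssim\delta^{3+9a}$.
- The event $\{|\xi-\delta|<\nu\delta\}$ has probability $\lesssim\delta^{1+6a}$. Moreover, $\mathbb E\varphi(F)\lesssim\mathbb E\psi(D)+\mathbb E\beta^2\lesssim\delta^3$.

Together these give $\mathbb E[|D-D_0|;\Gamma]\lesssim\delta^{2+3a}$. We conclude that

$$
|\mathbb E[(D-D_0)h]|\lesssim\delta^{2+a}\|h\|_\infty\qquad\text{for all bounded }h\in\mathcal H. \tag{B.12}
$$

**Step 6. The $L^1$ estimate.** Put $\Delta=D-1-\Pi\beta$, $\Theta=\operatorname{sign}\Delta$ and $h=\Pi\Theta$. Let $\vartheta$ now be the first time at which $|h_t|=\delta^{-a/2}$, capped at $T$. By (A.2), the event $\{\vartheta<T\}$ is negligible.

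We have $h_\vartheta\in\mathcal H$ and $\Theta_\vartheta-h_\vartheta\in\mathcal H^\perp$, and both are bounded by $2\delta^{-a/2}$. By orthogonality,

$$
\|\Delta\|_1=\mathbb E[(D-D_0)h_\vartheta]+\mathbb E[(D-1)(\Theta_\vartheta-h_\vartheta)]+\mathbb E[\Delta(\Theta-\Theta_\vartheta)].
$$

The first term is $\lesssim\delta^{2+a/2}$ by (B.12). The second is $\lesssim\delta^3$ by (B.9) and (B.7). The third is at most $2\mathbb E[|\Delta|;\vartheta<T]\lesssim\delta^3$, by (B.7) and (B.8). Since $a/2=1/600$, the theorem follows. ∎

### Proof of Theorem 3.3

Let $\mathcal G$ be the $\sigma$-field generated by the variables in the statement. By density, $\Pi g(Y_T)$ is $\mathcal G$-measurable whenever $g$ vanishes on $[K_0,\infty)$ and $g(Y_T)\in L^2$.

**Step 1. Analytic continuation.** On the quadrant $\mathcal Q=\{\operatorname{Re}z<0<\operatorname{Im}z\}$, define

$$
P_z(s)=\int_s^TM^z(z\pi+\sigma\rho B)\sqrt v\,dZ_1,\qquad R_z=\Pi\big(Y_T^z1_{\{Y_T\ge K_0\}}\big).
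$$

The map $z\mapsto R_z$ is holomorphic with values in $L^2$ on the whole half-plane $\operatorname{Re}z<0$. For $z\in\mathcal Q$ with $\operatorname{Re}z>-\frac12$, Lemma A.3 gives

$$
P_z(0)-R_z=\Pi\big(Y_T^z1_{\{Y_T<K_0\}}\big),
$$

which is $\mathcal G$-measurable.

The integrand of $P_z(0)$ is pathwise continuous in $(t,z)$ and holomorphic in $z\in\mathcal Q$. On each closed disc in $\mathcal Q$, its Taylor series converges uniformly in $t$. Pathwise uniform convergence of integrands implies convergence of Itô integrals in probability. Hence $P_z(0)-R_z$ is, on such a disc, the sum in probability of a power series. For the same reason, the coefficients are successive limits in probability of difference quotients at the center.

Measurability near the center therefore extends to the disc. Since $\mathcal Q$ is connected, $P_z(0)-R_z$ is $\mathcal G$-measurable for all $z\in\mathcal Q$.

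**Step 2. Selecting one date.** Let $s=\sup\{t:\mathcal F_t\subset\mathcal G\}$. Left-continuity of the Brownian filtration gives $\mathcal F_s\subset\mathcal G$. Suppose that $s<T$.

Take $s'$, $t_0\in(s,s')$ and $z_0<0$ as in part 2 of Lemma A.3. Let $z=z_0+i\eta$ with $\eta\downarrow0$. The variable

$$
G_\eta=P_z(s)-R_z
$$

is $\mathcal G$-measurable, because $P_z(0)-P_z(s)$ is $\mathcal F_s$-measurable.

The number $\chi=(f_z/f_t)(t_0,z_0)$ is real and nonzero. Near $t_0$,

$$
f(t,z)=f_t(t_0,z_0)\,(t-t_0+i\chi\eta)\big(1+O(|t-t_0|+\eta)\big).
$$

On the rest of $[s,T]$, the function $f$ is bounded away from zero. Hence, uniformly on $[s,T]$,

$$
B(t,z)=\frac{2}{\sigma^2(t-t_0+i\chi\eta)}+O(1),\qquad \operatorname{Re}A=-\frac{2\kappa\theta}{\sigma^2}\log|f|=O\big(\log(1/\eta)\big).
$$

With $\ell=|\chi|\eta$ and $u=(t-t_0)/\ell$, it follows that

$$
\sigma^2\ell\,\log\big|e^{A+Bv_t}\big|=\frac{2u}{1+u^2}\,v_t+o(1), \tag{B.13}
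$$

pathwise and uniformly on $[s,T]$. The function $2u/(1+u^2)$ has maximum $1$ at $u=1$. It is at most $\frac45$ outside $[\frac12,2]$ and tends to zero at infinity. Put

$$
I_\eta=[t_0+\ell/2,\ t_0+2\ell].
$$

**Step 3. The leading term is conditionally Gaussian.** Using $Z_1=\rho Z+\bar\rho Z^\perp$ and (A.4), we obtain

$$
P_z(s)=\rho^2(M_T^z-M_s^z)+\int_s^TY_t^z\,h_t\,dZ^\perp+\rho\bar\rho^2z\int_s^TM^z\pi\sqrt v\,dZ,
$$

where

$$
h_t=\bar\rho\,e^{A+Bv_t}\sqrt{v_t}\,\big(\sigma\rho B+\bar\rho^2z\pi\big).
$$

The process $h$ depends only on the variance path. On $I_\eta$, its last factor has modulus of exact order $1/\eta$ if $\rho\ne0$. If $\rho=0$, the modulus has exact order $1$, since $\pi$ is then a positive constant.

Let $H_\eta^2=\int_{I_\eta}|h_t|^2dt$. By (B.13),

$$
\sigma^2\ell\log H_\eta\to v_{t_0}>0\qquad\text{almost surely}. \tag{B.14}
$$

Consider the complex local martingale $N^\eta$ on $[s,T]$ that starts at zero and has differential

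$$
dN^\eta=\big(Y_t^z-Y_{t_0}^{z_0}1_{I_\eta}(t)\big)h_t\,dZ^\perp+\rho\bar\rho^2zM^z\pi\sqrt v\,dZ .
$$

Write $\langle N^\eta\rangle$ for the sum of the quadratic variations of its real and imaginary parts. By (B.13), (B.14) and the continuity of $v$, the contribution from outside $I_\eta$ is exponentially small relative to $H_\eta^2$.

On $I_\eta$, Hölder continuity gives $|Y_t^z-Y_{t_0}^{z_0}|=O(\eta^{1/3})$ pathwise. The second integrand vanishes if $\rho=0$ and is $O(\eta|h_t|)$ on $I_\eta$ otherwise. Thus, almost surely,

$$
\langle N^\eta\rangle_T\le\eta^{1/2}H_\eta^2\qquad\text{for all small }\eta .
$$

We deduce that $N_T^\eta/H_\eta\to0$ in probability. For $x>0$ and each integer $n$, the exponential martingale inequality gives

$$
\mathbb M\big(|\operatorname{Re}N^\eta_T|\ge xe^n,\ \langle N^\eta\rangle_T\le\eta^{1/2}e^{2n+2}\big)\le2\exp\Big(-\frac{x^2}{2e^2\eta^{1/2}}\Big).
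$$

The same holds for the imaginary part. Split according to the integer $n$ with $e^n\le H_\eta<e^{n+1}$. By (B.14), only $O(1/\eta)$ values of $n$ are needed outside an event of arbitrarily small probability. The sum of the corresponding bounds tends to zero.

The terms $M_T^z$, $M_s^z$ and $R_z$ stay bounded in probability, while $H_\eta\to\infty$. Consequently,

$$
\frac{G_\eta}{H_\eta}-Y_{t_0}^{z_0}\zeta_\eta\to0\quad\text{in probability},\qquad\text{where }\ \zeta_\eta=\frac1{H_\eta}\int_{I_\eta}h\,dZ^\perp. \tag{B.15}
$$

Given $Z$, the real and imaginary parts of $\zeta_\eta$ form a centered Gaussian vector with total variance $1$.

**Step 4. Recovering the variance.** One component of $\zeta_\eta$ has conditional variance at least $\frac12$. Hence $\mathbb M(|\zeta_\eta|\le x)\le2x$. Also, $\mathbb M(|\zeta_\eta|\ge x)\le x^{-2}$. By (B.14) and (B.15),

$$
v_{t_0}=\lim_{\eta\downarrow0}\sigma^2|\chi|\,\eta\log|G_\eta|\qquad\text{in probability}.
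$$

So $v_{t_0}$ is $\mathcal G$-measurable for every $t_0\in(s,s')$. It follows that $H_\eta$ is $\mathcal G$-measurable for small $\eta$.

**Step 5. Recovering the wealth.** Choose $\eta_m\downarrow0$ so fast that the intervals $I_{\eta_m}$ are disjoint and (B.15) holds almost surely along the sequence. Given $Z$, the variables $|\zeta_{\eta_m}|^2$ are independent, with mean $1$ and bounded variance. The strong law of large numbers and Cauchy–Schwarz give

$$
Y_{t_0}^{2z_0}=\lim_{n\to\infty}\frac1n\sum_{m=1}^n\frac{|G_{\eta_m}|^2}{H_{\eta_m}^2}\qquad\text{almost surely}.
$$

Since $z_0\ne0$, the variable $Y_{t_0}$ is $\mathcal G$-measurable.

Thus $\mathcal G$ determines $(Y,v)$ on $[0,s']$. Because $v>0$ and $\pi$ has at most one zero, (A.1) determines $Z_1$ and $Z$ on this interval. Since $\bar\rho>0$, it also determines $Z_2$, and hence $W_1$ and $W_2$. So $\mathcal F_{s'}\subset\mathcal G$, contradicting the definition of $s$. Therefore $s=T$. ∎

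### Proof of Theorem 2.2

The feasible set contains the constant $1$, and it is convex and closed in probability. Existence follows as in Lemma 3.1, and uniqueness follows from strict concavity. Let $\mathcal G$ be generated by the solutions. Taking $\varepsilon\ge K$ shows that $Y_T$ is $\mathcal G$-measurable.

Fix $K\le K_0$. For small $\mu>0$, let $X_\mu$ maximize

$$
\mathbb E^{\mathbb P}\big[U(X)-\mu K^{\gamma-1}(K-X)^+\big]
$$

over $\mathcal C$. It exists by the same argument. With $q$ and $\psi$ as above, $D=X_\mu/Y_T$ minimizes $\mathbb E\Lambda(D)+1-\mathbb ED$, where now

$$
\Lambda(d)=\psi(d)+\mu q^{\gamma-1}\big[(q-d)^+-(q-1)^+\big]\ \ge\ \psi(d)-\mu|d-1|\ \ge\ \tfrac12\psi(d)-C\mu^2 .
$$

Comparison with the constant $1$ gives

$$
\mathbb E\psi(D)+1-\mathbb ED\le C\mu^2. \tag{B.16}
$$

Thus $X_\mu\to Y_T$ in probability, and $\varepsilon_\mu=\mathbb E^{\mathbb P}(K-X_\mu)^+$ is positive for small $\mu$. As a Lagrangian maximizer, $X_\mu$ equals $X^{K,\varepsilon_\mu}$. So $D$ is $\mathcal G$-measurable.

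Here $\Lambda'=\psi'-j$, with $j=\mu q^{\gamma-1}$ for $d<q$ and $j=0$ for $d>q$. Since $0\le j\le\mu d^{\gamma-1}$, inequality (B.10) applies. Put $F=q^{\gamma-1}1_{\{q>1\}}$. We use both signs of $h$, the bound (B.16), dominated convergence and $\mathbb M(q=1)=0$ to obtain

$$
\frac{1-\gamma}{\mu}\,\mathbb E[(D-1)h]\to\mathbb E[Fh]\qquad\text{for all bounded }h\in\mathcal H .
$$

For bounded elements of $\mathcal H^\perp$, the corresponding limit is zero by (B.9) and (B.16). By stopping, these two classes span a dense subspace of $L^2$.

By (B.16), $(D-1)/\mu$ is the sum of a family bounded in $L^2$ and a family tending to zero in $L^1$. Hence $(1-\gamma)(D-1)/\mu\to\Pi F$ weakly in $L^1$, and $\Pi F$ is $\mathcal G$-measurable.

Thus $\Pi\big(Y_T^{1-\gamma}1_{\{Y_T<K\}}\big)$ is $\mathcal G$-measurable for every $K\le K_0$. Linear combinations of the functions $y^{1-\gamma}1_{\{y<K\}}$ approximate every $g\in C_c((0,K_0))$ uniformly. Theorem 3.3 gives $\mathcal G=\mathcal F_T$. ∎
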